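\documentclass{amsart}
\usepackage{amsmath,amssymb}

\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\e}{\epsilon}
\newcommand{\g}{\mathfrak g}
\newcommand{\ab}{\mathfrak a}
\newcommand{\kk}{\mathfrak k}
\newcommand{\hh}{\mathfrak h}
\newcommand{\BB}{\mathcal B}
\newcommand{\CL}{\mathcal C}
\newcommand{\FF}{\mathcal F}
\newcommand{\RS}{\mathcal R}
\newcommand{\SW}{\mathcal S}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\Ad}{Ad}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\Exp}{Exp}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Beyond broadband controllability]
{Beyond broadband controllability: \\ filtered and band-limited controls on compact Lie groups}
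\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A system on a compact connected Lie group, driven by linearly independent functionals of one control, is known to be controllable if and only if its operators generate the Lie algebra. We show that on semisimple groups this criterion remains valid in two new situations. In the first, each functional is filtered by its own nonzero finite measure. In the second, the functionals are smooth and the spectrum of the control must lie in a prescribed nonempty symmetric open set, however narrow and far from resonance; H\"older continuity suffices if the set contains zero. For the other compact connected groups we find the exact additional condition, which is automatic when zero frequency is transmitted. Controllability is exact, from one free motion to another, with no bound on the duration.
\end{abstract}

\maketitle
\tableofcontents

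\section{Background on quantum control with limited bandwidth}

The field that reaches a molecule or a qubit is seldom the signal chosen by the experimenter. A laser emits in a limited spectral window, a pulse shaper can only reweight the frequencies it receives, and cables and resonators respond with a delay. Such distortions are built into numerical pulse design~\cite{HGBC}, and bandwidth is known to limit the speed of control~\cite{LM}.

One may ask whether a limited bandwidth can also make some targets unreachable. Suppose that the window contains no transition frequency of the system. A weak pulse then causes no lasting transition at first order, and one must rely on multiphoton processes~\cite{Shirley}, possibly of very high order. Their amplitudes are sums of many terms of both signs. It is not clear that these terms do not cancel, or that what remains is enough to produce every state.

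We answer this question for systems on compact connected Lie groups. The starting point is the criterion of Turinici~\cite{Turinici} for Hamiltonians that depend nonlinearly, but instantaneously, on one control. Theorem~\ref{thm:filter} gives a necessary and sufficient condition when each coupling has a linear response described by an arbitrary nonzero finite measure. It keeps the generality of~\cite{Turinici} and contains that criterion as the case of Dirac masses. Theorem~\ref{thm:band} gives such a condition when the field itself is band-limited, for smooth functionals, or for H\"older ones if the band contains zero.

In particular, take a finite level system whose Hamiltonian is a polynomial in the field. If it is density matrix controllable, it remains so, from rest to rest, under any positive bound on the amplitude and within any open spectral window.

\section{Background on controllability criteria}

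Throughout, $G$ is a compact connected Lie group, realized as a group of unitary matrices. Its Lie algebra $\g$ carries an invariant scalar product. We write $\g'=[\g,\g]$, and $G'$ for the corresponding closed connected subgroup. The letter $\pi$ denotes both the projection onto the torus $G/G'$ and the projection onto its Lie algebra $\ab=\g/\g'$. The group is semisimple when $\ab=0$.

\subsection{Instantaneous functionals}

Let $V$ be a set, let $B_0,\dots,B_L\in\g$, and let $F_1,\dots,F_L:V\to\RR$. Consider
\begin{equation}\label{eq:inst}
\dot x=M(\e(t))\,x,\qquad M(v)=B_0+\sum_{k=1}^L F_k(v)B_k .
\end{equation}
We always assume that
\begin{equation}\label{eq:indep}
1,F_1,\dots,F_L\ \text{ are linearly independent on } V .
\end{equation}
The Lie algebra condition is
\begin{equation}\label{eq:larc}
B_0,B_1,\dots,B_L\ \text{ generate the Lie algebra } \g .
\end{equation}

\begin{thm}[{\cite[Theorem 3.2]{Turinici}}]\label{thm:old}
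System~\eqref{eq:inst}, with piecewise constant controls taking values in $V$, is exactly controllable if and only if~\eqref{eq:larc} holds.
\end{thm}

In~\cite{Turinici} there is no separate constant term. The two forms are equivalent: take $B_0=0$ if the constant $1$ is not in the span of the functionals, and otherwise choose a basis of this span that contains $1$.

The theorem builds on the work of Jurdjevic and Sussmann~\cite{JS}. Later results include the equivalence of approximate and exact controllability for finite level systems~\cite{BGRS}, and sufficient Lie algebraic conditions in infinite dimension~\cite{BCS,Keyl}. None of these restricts the spectrum of the control.

\subsection{Restricted classes of controls}

On a bounded time interval, controllability generally persists for a dense class of regular controls; see Grasse and Sussmann~\cite{GS}. Band-limited functions approximate any continuous function on such an interval, and can excite a quantum system transiently at a frequency they do not contain~\cite{KP}. But the approximation says nothing about the field outside the interval, and cutting the field off destroys the spectral constraint. On the whole line, functions with spectrum in a fixed bounded set are not dense in $L^1$.

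Oscillating controls have been used in two other ways. Averaging methods~\cite{Chambrion,BCS} employ weak fields in resonance with the spectral gaps. Kurzweil and Jarn\'{\i}k~\cite{KJ} and Liu~\cite{Liu} obtain Lie brackets from resonances among the input frequencies, with frequencies and amplitudes tending to infinity. We borrow from the latter works the link between resonances and brackets. We know of no earlier criterion for a fixed arbitrary band, or for arbitrary filters.

\subsection{Control from rest to rest}

A filtered or band-limited field need not vanish outside a bounded interval, so we work on the whole line. For $N\in L^1(\RR;\g)$ put
\[
\Exp(N)=y(+\infty),\qquad\text{where }\ \dot y=Ny,\quad y(-\infty)=\Id .
\]
By the Dyson series, $y$ depends smoothly on $N$, uniformly in $t$. The identity
\begin{equation}\label{eq:duhamel}
\frac{d}{dt}(y^{-1}\tilde y)=y^{-1}(\tilde N-N)\tilde y
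\end{equation}
shows that $\Exp$ is Lipschitz on $L^1$. Given a drift $A\in\g$ and $Q\in L^1(\RR;\g)$, the scattering matrix of $\dot x=(A+Q(t))x$ is
\[
S(Q)=\Exp\big(\Ad(e^{-tA})Q(t)\big).
\]
The solution asymptotic to $e^{tA}x_0$ at $-\infty$ is asymptotic to $e^{(t-T)A}x_1$ at $+\infty$, where $x_1=e^{TA}S(Q)x_0$. If $Q$ vanishes outside $[0,T]$, this simply says that $x(0)=x_0$ and $x(T)=x_1$. We have
\begin{equation}\label{eq:delay}
S\big(Q(\cdot-\ell)\big)=e^{-\ell A}S(Q)e^{\ell A},
\end{equation}
and $S(Q_1+Q_2)=S(Q_2)S(Q_1)$ when the support of $Q_1$ precedes that of $Q_2$.

\section{Criteria for filtered and band-limited controls}

A \emph{band} is a nonempty open set $\Omega\subset\RR$ with $\Omega=-\Omega$. We write $\hat h(\xi)=\int e^{-i\xi t}h(t)\,dt$, and $\SW$ for the Schwartz space. We consider two problems. Each specifies a drift $A$, a set of admissible pairs $(\e,T)$ with $T\ge0$, and a perturbation $Q_\e\in L^1$.

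\medskip
\noindent\textbf{Problem (F).} The set $V$ and the functionals are subject only to~\eqref{eq:indep}. Let $\kappa_1,\dots,\kappa_L$ be nonzero finite signed Borel measures on $\RR$, with static gains $m_k=\kappa_k(\RR)$. The system is
\begin{equation}\label{eq:filter}
\dot x=\Big(B_0+\sum_{k=1}^L\big(\kappa_k*F_k(\e)\big)(t)\,B_k\Big)x .
\end{equation}
Fix a rest value $v_0\in V$. A pair is admissible if $\e:\RR\to V$ is piecewise constant, with finitely many pieces, and equals $v_0$ outside $[0,T]$. With $F=(F_1,\dots,F_L)$ and $u=F(\e)-F(v_0)$, we have
\[
A=B_0+\sum_k m_kF_k(v_0)B_k,\qquad Q_\e=Q[u]:=\sum_k(\kappa_k*u_k)B_k .
\]

\noindent\textbf{Problem (B).} The system is~\eqref{eq:inst}, with $V=(-a,a)$, $0<a\le\infty$, and locally H\"older functionals (of any positive exponent). Fix a band $\Omega$. A pair is admissible if $\e$ is real, $\hat\e\in C_c^\infty(\Omega)$ and $\sup|\e|<a$. Here $A=M(0)$ and $Q_\e=M(\e)-A$.

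\begin{defn}
In either problem, the system is \emph{controllable from rest to rest} if the map $E(\e,T)=e^{TA}S(Q_\e)$ sends the admissible pairs onto $G$.
\end{defn}

We first prove an approximate result for small perturbations of a periodic motion. We then show how to make it exact, and finally solve the two problems.

\subsection{An approximate result}

Fix a period $\tau>0$. A \emph{Floquet function} is a finite sum of terms $e^{-i\beta t}p(t)$, with real exponents $\beta$ and continuous $\tau$-periodic vector functions $p$. For such a function and $\omega\in\RR$, put
\[
\langle f\rangle_\omega=\lim_{R\to\infty}\frac1{2R}\int_{-R}^Re^{i\omega t}f(t)\,dt .
\]

\begin{defn}
A \emph{local perturbation} is a map $h\mapsto N[h]\in L^1(\RR;\g)$, defined for $h\in\SW(\RR;\RR^m)$ of small $C^1$ norm, such that $N[0]=0$ and, for all $h_1,\dots,h_n\in\SW$:
\begin{enumerate}
\item the map $z\mapsto N[\sum_j z_jh_j]$ is $C^\infty$ where it is defined;
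\item its derivative $\partial_{z_1}\cdots\partial_{z_n}$ at $0$, denoted $N_n[h_1,\dots,h_n]$, is a finite sum of terms
\[
c(t)\,h_{1,k_1}^{(l_1)}(t)\cdots h_{n,k_n}^{(l_n)}(t),
\]
where the coefficients $c:\RR\to\g$ are Floquet functions independent of the $h_j$.
\end{enumerate}
It is \emph{generating} if the vectors $\int N_1[h]\,dt$, $h\in\SW$, generate a Lie algebra containing $\g'$. We put $\Sigma(h)=\Exp(N[h])$.
\end{defn}

The formula in (2) extends $N_n$ to all smooth complex arguments. Note that the generating property involves no spectral constraint. Given bands $\Omega_1,\dots,\Omega_m$ and a small $c_0>0$, let
\begin{equation}\label{eq:ball}
\BB=\{h\in\SW(\RR;\RR^m):\ \hat h_k\in C_c^\infty(\Omega_k)\text{ for all }k,\ \|h\|_{C^1}<c_0\}.
\end{equation}

\begin{thm}\label{thm:approx}
Let $N$ be a generating local perturbation. For any set $\BB$ of the form~\eqref{eq:ball}, the closed subgroup $K$ generated by $\Sigma(\BB)$ contains $G'$.
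\end{thm}

The proof continues the multiphoton amplitudes analytically from the allowed frequencies to the resonant ones. The recursion in Step 1 is the usual one for Volterra transfer functions~\cite{Rugh}. Step 3 is a form of the factorization of amplitudes at their poles, familiar in scattering theory.

\begin{proof}
By the Peter--Weyl theorem, the coefficients of $K$-fixed vectors separate the points of $G/K$. So it suffices to take a vector $w$ in a finite dimensional unitary representation of $G$, fixed by $\Sigma(\BB)$, and to prove that $\g'w=0$.

Let $\mathbf e_1,\dots,\mathbf e_m$ be the canonical basis of $\RR^m$. Write $N_1[h]=\sum_{k,l}c_{k,l}h_k^{(l)}$ and set
\[
X_k(\omega)=\sum_l(i\omega)^l\langle c_{k,l}\rangle_\omega\in\g_\CC .
\]
Take $n\ge2$, indices $k_1,\dots,k_n$ and real numbers $\omega_1,\dots,\omega_n$ such that
\begin{equation}\label{eq:sum}
\omega:=\omega_1+\dots+\omega_n\in\Omega_{k_1}+\dots+\Omega_{k_n}.
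\end{equation}
The individual $\omega_j$ need not belong to the bands. With $Y_j=X_{k_j}(\omega_j)$, we show in Steps 1--3 that
\begin{equation}\label{eq:claim}
[\cdots[[Y_1,Y_2],Y_3],\dots,Y_n]\,w=0 .
\end{equation}

\emph{Step 1: the amplitudes.} Let $I=\{1,\dots,n\}$. For $J\subset I$ write $\xi_J=\sum_{j\in J}\xi_j$, and similarly for other vectors. For $J\ne\emptyset$ define $b_J$ by
\[
N_{|J|}\big[(e^{i\xi_jt}\mathbf e_{k_j})_{j\in J}\big]=e^{i\xi_Jt}\,b_J(t;\xi).
\]
It is a polynomial in $(\xi_j)_{j\in J}$ with Floquet coefficients. At $\xi_j=\omega_j$ we have $\langle b_{\{j\}}\rangle_{\omega_j}=Y_j$.

Choose a finite union $\Lambda$ of cosets of $(2\pi/\tau)\ZZ$ that contains all $\omega_J$ and all sums of at most $n$ exponents occurring in the $b_J$. Let $\FF_\Lambda$ be the space of Floquet functions with exponents in $\Lambda$. Choosing one exponent in each coset identifies it with a finite product of spaces of continuous periodic functions. It is thus a Banach space, whose norm dominates the uniform norm.

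For $\zeta\in\CC\setminus\Lambda$, the operator $\partial_t+i\zeta$ has an inverse $\RS(\zeta)$ on $\FF_\Lambda$. On a term with exponent $\beta$ it is given by
\[
\RS(\zeta)f(t)=\frac{1}{e^{i(\zeta-\beta)\tau}-1}\int_0^\tau e^{i\zeta s}f(t+s)\,ds ,
\]
and it preserves the exponent. Hence $\RS$ is meromorphic, and near any $\beta\in\Lambda$,
\begin{equation}\label{eq:pole}
\RS(\zeta)f=\frac{e^{-i\beta t}\langle f\rangle_\beta}{i(\zeta-\beta)}+\RS_\beta(\zeta)f,
\qquad
(\partial_t+i\zeta)\RS_\beta(\zeta)f=f-e^{-i\beta t}\langle f\rangle_\beta ,
\end{equation}
with $\RS_\beta$ holomorphic at $\beta$. Define recursively
\begin{equation}\label{eq:rec}
p_\emptyset=w,\qquad f_J=\sum_{\emptyset\ne J'\subset J}b_{J'}\,p_{J\setminus J'},\qquad
p_J=\RS(\xi_J)f_J\quad(\emptyset\ne J\ne I).
\end{equation}
These functions, including $f_I$, are holomorphic with values in $\FF_\Lambda$ on
\[
\mathcal D=\{\xi\in\CC^n:\ \xi_J\notin\Lambda\text{ whenever }\emptyset\ne J\ne I\}.
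\]
Put $\alpha(\xi)=\langle f_I(\cdot\,;\xi)\rangle_\omega$ and $\mathcal H=\{\xi\in\mathcal D:\xi_I=\omega\}$. For $\emptyset\ne J\ne I$, the function $\xi_J$ is not constant on the hyperplane $\xi_I=\omega$. So $\mathcal H$ is obtained from this hyperplane by removing a locally finite union of complex hyperplanes, and it is connected.

\emph{Step 2: $\alpha$ vanishes on $\mathcal H$.} By~\eqref{eq:sum}, the set $\mathcal H\cap\prod_j\Omega_{k_j}$ is a nonempty open subset of the real points of $\mathcal H$. Let $\xi^0$ belong to it. Take $\phi_j\in C_c^\infty(\RR)$ supported close to $\xi_j^0$, and let
\[
h_j(t)=\mathbf e_{k_j}\int e^{i\xi_jt}\phi_j(\xi_j)\,d\xi_j .
\]
Define $y_\emptyset=w$ and, for $J\neq\emptyset$,
\begin{equation}\label{eq:var}
\dot y_J=\sum_{\emptyset\ne J'\subset J}N_{|J'|}[(h_j)_{j\in J'}]\,y_{J\setminus J'},\qquad y_J(-\infty)=0 .
\end{equation}
For real arguments $h_j$ in the span of $\BB$, the vector $y_I(+\infty)$ given by~\eqref{eq:var} is the derivative $\partial_{z_1}\cdots\partial_{z_n}$ of $\Sigma(\sum z_jh_j)w$ at $0$, so it vanishes. The bands are symmetric, so the real and imaginary parts of our $h_j$ lie in that span. By multilinearity, $y_I(+\infty)=0$ for our $h_j$ too.

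For $\emptyset\ne J\ne I$ we have, by induction,
\[
y_J(t)=\int e^{i\xi_Jt}p_J(t;\xi)\prod_{j\in J}\phi_j(\xi_j)\,d\xi_j .
\]
Indeed, the right side solves the differential equation by~\eqref{eq:rec}, and it decreases rapidly in $t$, by integration by parts in one of the $\xi_j$. Consequently $\dot y_I=\int e^{i\xi_It}f_I\prod_j\phi_j\,d\xi$. By~\eqref{eq:pole},
\[
e^{i\xi_It}f_I=e^{i(\xi_I-\omega)t}\alpha(\xi)+\partial_t\big(e^{i\xi_It}\RS_\omega(\xi_I)f_I\big).
\]
After integration in $\xi$, the last term is the derivative of a rapidly decreasing function. Fourier inversion therefore gives
\[
0=y_I(+\infty)=2\pi\int_{\xi_I=\omega}\alpha(\xi)\prod_j\phi_j(\xi_j)\,d\xi_1\cdots d\xi_{n-1}.
\]
Choose $\phi_j\ge0$ with $\phi_j(\xi^0_j)>0$ and shrink the supports. This yields $\alpha(\xi^0)=0$. By the identity theorem, $\alpha=0$ on $\mathcal H$.

\emph{Step 3: residues.} Let $\delta\in\RR^n$ satisfy $\delta_I=0$, and $\delta_J\ne0$ for $\emptyset\ne J\ne I$. The point $\xi_j=\omega_j+s\delta_j$ lies in $\mathcal H$ for small $s\ne0$. By induction from~\eqref{eq:pole} and~\eqref{eq:rec}, as $s\to0$,
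\[
(is)^{|J|}p_J\to e^{-i\omega_Jt}q_J,\qquad\text{where }\ q_\emptyset=w,\quad
q_J=\frac1{\delta_J}\sum_{j\in J}Y_j\,q_{J\setminus\{j\}} .
\]
The terms of~\eqref{eq:rec} with $|J'|\ge2$ have poles of lower order and disappear in the limit. In the same way, $(is)^{n-1}\alpha(\xi)\to\sum_jY_jq_{I\setminus\{j\}}$. Thus $D_n(\delta)w=0$, where, summing over permutations,
\[
D_n(\delta)=\sum_{\sigma}\frac{Y_{\sigma(n)}\cdots Y_{\sigma(1)}}
{\prod_{l=1}^{n-1}(\delta_{\sigma(1)}+\dots+\delta_{\sigma(l)})},\qquad D_1=Y_1 .
\]
Now let $\delta$ tend to $(\delta',0)$, where $\delta'\in\RR^{n-1}$ has sum zero and no vanishing nonempty proper subsum. The only denominators that tend to zero are $\delta_n$, when $\sigma(1)=n$, and $\delta_1+\dots+\delta_{n-1}=-\delta_n$, when $\sigma(n)=n$. Hence
\[
\delta_nD_n(\delta)\to[D_{n-1}(\delta'),Y_n].
\]
Repeating this operation proves~\eqref{eq:claim}.

\emph{Step 4: removing condition~\eqref{eq:sum}.} The tempered distribution $\sum_l(-1)^lc_{k,l}^{(l)}$ has the Fourier series $\sum_\beta X_k(\beta)e^{-i\beta t}$. So every vector $\int N_1[h]\,dt$ lies in the complex span of the $X_k(\beta)$. Choose a finite set $\mathcal X$ of these elements with the same span. The complex Lie algebra $\mathfrak m$ that it generates contains $\g'_\CC$. Consider
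\[
\Delta=\sum_{X\in\mathcal X}\ad\overline X\,\ad X,\qquad\text{where }\ \overline{X_k(\beta)}=X_k(-\beta).
\]
Since $(\ad X)^*=-\ad\overline X$, we have $\langle\Delta Y,Y\rangle=-\sum_X|[X,Y]|^2$. An element of the kernel of $\Delta$ therefore commutes with $\mathfrak m$. As $\g'$ has trivial centre, $\Delta$ is a bijection of $\g'_\CC$.

The space $\mathfrak m$ is spanned by finitely many left-normed brackets $Y$ of elements of $\mathcal X$. For each of them, $\Delta^qY$ is a sum of left-normed brackets, obtained by appending to $Y$ a list of $q$ pairs $X_k(\beta),X_k(-\beta)$. Appending a pair does not change the left side of~\eqref{eq:sum}. It adds to the right side a set $\Omega_k+\Omega_k$, and all these sets contain a common interval $(-\eta,\eta)$. So~\eqref{eq:sum} holds for all these brackets once $q$ is large, and~\eqref{eq:claim} gives $(\Delta^q\mathfrak m)w=0$. Since $\Delta^q\mathfrak m\supset\g'_\CC$, the proof is complete.
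\end{proof}

\subsection{From approximate to exact controllability}

This subsection applies to both problems. It adapts two classical tools: the maximal rank argument~\cite{Krener}, and the stability of reachability under uniform approximation~\cite{GS}.

A \emph{family} is a continuous map $z\mapsto(\e_z,T_z)$ from a compact metric space $Z$ to the admissible pairs. Continuity of $\e_z$ refers to the $L^1$ norm of $F(\e_z)-F(v_0)$ in (F), and to the topology of $\SW$ in (B). In both cases $z\mapsto Q_{\e_z}$ is continuous in $L^1$. In (B) this follows from the bound
\begin{equation}\label{eq:holder}
|M(v)-M(v')|\le C|v-v'|^\gamma ,
\end{equation}
valid on each compact subset of $V$ for some $C,\gamma>0$.

Let $\CL$ be the class of maps $Z\to G$, for all such $Z$, that are uniform limits of maps $z\mapsto E(\e_z,T_z)$ given by families. It is stable under uniform limits and under continuous changes of parameter.

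\begin{lem}\label{lem:class}
\emph{(a)} The class $\CL$ is stable under pointwise products. Its constant maps form a closed subgroup $K_0$ of $G$, which contains every $e^{tA}$.

\emph{(b)} If $\CL$ contains an injective map defined on a closed Euclidean ball of dimension $\dim G$, then the system is controllable from rest to rest.
\end{lem}

\begin{proof}
(a) Given two families, use $\e_z$ and then $\e'_z$ delayed by $T_z+\ell$, with total time $T_z+\ell+T'_z$. In (F) the two controls are juxtaposed, and in (B) they are added. For large $\ell$ this is a family. In (B) the reason is that both controls decay uniformly in $z$, so their sum stays in a fixed compact subset of $V$.

Cut the time axis at $T_z+\ell/2$. Up to an error tending to zero in $L^1$, uniformly in $z$, the new perturbation equals $Q_{\e_z}$ before the cut and the delayed $Q_{\e'_z}$ after it. This follows from compactness in $L^1$ in (F), and from~\eqref{eq:holder} in (B). The omitted tails also tend to zero. By~\eqref{eq:delay}, the new end point is
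\[
E(\e_z',T_z')\,e^{\ell A}\,E(\e_z,T_z)+o(1).
\]
Since $G$ is compact, we can let $\ell\to\infty$ along a sequence with $e^{\ell A}\to\Id$. This proves stability under products. Then $K_0$ is a closed subsemigroup of a compact group, hence a subgroup. The rest control gives $e^{TA}\in K_0$.

(b) By invariance of domain, the image of the injective map has interior points. Composing with its inverse, we see that $\CL$ contains a map $Y\mapsto e^Yp$ on a small closed ball of $\g$ centred at $0$. So $K_0$ has interior points, and $K_0=G$ by connectedness. Hence $Y\mapsto e^Yg$ belongs to $\CL$ for every $g\in G$.

Choose a family with $E(\e_Y,T_Y)=e^{\varphi(Y)}g$, where $\varphi$ is continuous and $|\varphi(Y)-Y|$ is less than the radius of the ball. By Brouwer's theorem, $Y\mapsto Y-\varphi(Y)$ has a fixed point. At that point, $E(\e_Y,T_Y)=g$.
\end{proof}

The next lemma lets us work around a background that does not decay at infinity.

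\begin{lem}\label{lem:back}
Let $P_R\in L^1(\RR;\g)$ satisfy $S(P_R)\in K_0$ and $P_R\to P$ in $L^1_{loc}$ as $R\to\infty$. Let $\dot U=(A+P)U$, $U(0)=\Id$. There is $g\in G$ with the following property. Suppose that $z\mapsto Q_z\in L^1$ is continuous on $Z$, that $Q_{R,z}\to Q_z$ in $L^1$ uniformly in $z$, and that each map $z\mapsto S(P_R+Q_{R,z})$ is in $\CL$. Then $\CL$ contains
\[
z\mapsto g^{-1}\Exp\big(\Ad(U^{-1})Q_z\big)\,g .
\]
\end{lem}

\begin{proof}
Write the solution of $\dot x=(A+P_R)x$ asymptotic to $e^{tA}$ at $-\infty$ as $U_R(t)g_R$, with $U_R(0)=\Id$. Pass to a sequence along which $g_R\to g$. Identity~\eqref{eq:duhamel} gives
\[
S(P_R)^{-1}S(P_R+Q_{R,z})=g_R^{-1}\Exp\big(\Ad(U_R^{-1})Q_{R,z}\big)\,g_R .
\]
The left side is in $\CL$ by Lemma~\ref{lem:class}. Since $U_R\to U$ locally uniformly and $\{Q_z\}$ is compact in $L^1$, the right side converges uniformly to the stated map.
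\end{proof}

On the torus $G/G'$ the equation can be integrated:
\[
\pi E(\e,T)=\exp\Theta(\e,T),\qquad \Theta(\e,T)=T\,\pi A+\int\pi Q_\e\,dt .
\]
Let $\ab_0\subset\ab$ be the span of the vectors $\Theta(\e,T)$.

\begin{prop}\label{prop:exact}
\emph{(a)} Controllability from rest to rest implies~\eqref{eq:larc} and $\ab_0=\ab$.

\emph{(b)} Suppose that $\ab_0=\ab$. Suppose also that there are a generating local perturbation, a set $\BB$ as in~\eqref{eq:ball} and $g\in G$ such that the restriction of $h\mapsto g^{-1}\Sigma(h)g$ to every compact segment of $\BB$ is in $\CL$. Then the system is controllable from rest to rest.
\end{prop}

\begin{proof}
(a) Let $H$ be the connected Lie subgroup whose algebra is generated by $B_0,\dots,B_L$. This algebra contains $A$ and the values of $\Ad(e^{-tA})Q_\e(t)$. A change of time from $\RR$ to a bounded interval preserves integrability and shows that $E(\e,T)\in H$. Also $\pi E(\e,T)\in\exp\ab_0$. A connected Lie subgroup of smaller dimension is proper, so both conditions are necessary.

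(b) Consider all maps
\[
\Phi(z)=\Sigma(h_1+z_1h_1')\cdots\Sigma(h_q+z_qh_q'),\qquad h_j,h'_j\in\BB,
\]
defined for small $z\in\RR^q$. Each $g^{-1}\Phi g$ is in $\CL$. Let $W(\Phi)\subset\g$ be the image of $d\Phi(0)\Phi(0)^{-1}$, and let $\kk$ be the sum of all these spaces. For a product in independent variables,
\begin{equation}\label{eq:rank}
W(\Phi\Psi)=W(\Phi)+\Ad(\Phi(0))W(\Psi).
\end{equation}
So $\kk$ is invariant under $\Ad\Sigma(\BB)$, and hence under the group $K$ of Theorem~\ref{thm:approx}. As $K\supset G'$ and $\Ad G'=\Ad G$, the space $\kk$ is an ideal of $\g$.

Let $K_1$ be the connected Lie subgroup with algebra $\kk$. The curve $z\mapsto\Sigma(zh)$, $0\le z\le1$, has its right logarithmic derivative in $\kk$. Thus $\Sigma(\BB)\subset K_1$, and the closure of $K_1$ contains $G'$. A simple ideal of $\g$ not contained in $\kk$ would commute with $\kk$, and so would be fixed pointwise by $G'$, which is impossible. Therefore $\g'\subset\kk$.

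Choose $\Phi$ with $\dim W(\Phi)$ maximal, and put $p=\Phi(0)$. By~\eqref{eq:rank}, $W(\Phi)\supset\Ad(p)\kk=\kk$. So $\Phi$ is a submersion into $K_1$ at $0$. Using a local section, we find that $\CL$ contains $Y\mapsto g^{-1}e^Ypg$, for small $Y\in\g'$.

Finally, choose admissible pairs whose vectors $\Theta_j=\Theta(\e_j,T_j)$, $1\le j\le d$, form a basis of $\ab$. For $s$ near $1$, the dilated pairs $(\e_j(\cdot/s),sT_j)$ form a family, and in both problems their vector $\Theta$ is $s\Theta_j$. The map
\[
(Y,s_1,\dots,s_d)\mapsto g^{-1}e^Ypg\,\prod_{j=1}^dE\big(\e_j(\cdot/s_j),s_jT_j\big)
\]
belongs to $\CL$. It is injective near $(0,1,\dots,1)$: its image under $\pi$ determines the $s_j$, and $Y$ is then determined as well. Lemma~\ref{lem:class}(b) applies.
\end{proof}

\subsection{Filtered functionals}

\begin{thm}\label{thm:filter}
Let $G$ be a compact connected Lie group, $V$ any set, and $F_k:V\to\RR$ any functionals satisfying~\eqref{eq:indep}. Let $\kappa_1,\dots,\kappa_L$ be nonzero finite signed measures. Then~\eqref{eq:filter} is controllable from rest to rest by piecewise constant controls if and only if~\eqref{eq:larc} holds and
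\begin{equation}\label{eq:gain}
\g'+\operatorname{span}\{B_0,m_1B_1,\dots,m_LB_L\}=\g .
\end{equation}
If $G$ is semisimple, or if all $m_k$ are nonzero, then~\eqref{eq:larc} alone is necessary and sufficient.

Under~\eqref{eq:larc} and~\eqref{eq:gain} the system is also exactly controllable in finite time: for all $x_0,x_1\in G$ there is an admissible pair for which the solution with $x(0)=x_0$ satisfies $x(T)=x_1$.
\end{thm}

Taking every $\kappa_k$ to be the Dirac mass at $0$ gives Theorem~\ref{thm:old}.

\begin{proof}
By~\eqref{eq:indep} there are $v_1,\dots,v_L\in V$ such that the vectors $F(v_j)-F(v_0)$ form a basis of $\RR^L$. Let $\Pi$ be the simplex whose vertices are these vectors and $0$. Since
\[
\Theta(\e,T)=T\,\pi A+\sum_km_k\Big(\int u_k\,dt\Big)\pi B_k ,
\]
condition~\eqref{eq:gain} says exactly that $\ab_0=\ab$. This gives necessity. Condition~\eqref{eq:larc} implies that the $\pi B_k$, $0\le k\le L$, span $\ab$, so it implies~\eqref{eq:gain} in the two special cases. Assume now~\eqref{eq:larc} and~\eqref{eq:gain}.

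\emph{Step 1: relaxation.} Let $u_z:\RR\to\Pi$ vanish outside $[-R,R]$ and depend continuously on $z\in Z$ in $L^1$. We claim that $z\mapsto S(Q[u_z])$ is in $\CL$.

Divide $[-R,R]$ into $n$ equal cells. In each cell apply $v_0,\dots,v_L$ in turn, for durations equal to the integrals over the cell of the barycentric coordinates of $u_z$. The resulting input $\tilde u_z$ is continuous in $z$. The primitive of $\tilde u_z-u_z$ vanishes outside $[-R,R]$ and is $O(1/n)$. Hence $\tilde Q=Q[\tilde u_z]$ and $Q=Q[u_z]$ are uniformly bounded and satisfy $\tilde Q-Q=\dot\Gamma$, where $\Gamma(\pm\infty)=0$ and $\|\Gamma\|_{L^1}=O(1/n)$.

Let $x,\tilde x$ be the corresponding solutions asymptotic to $e^{tA}$ at $-\infty$. Integrating~\eqref{eq:duhamel} by parts gives, uniformly in $z$,
\[
S(Q)^{-1}S(\tilde Q)-\Id=\int x^{-1}\big((A+Q)\Gamma-\Gamma(A+\tilde Q)\big)\tilde x\,dt=O(1/n).
\]
After a delay $R$, the new control is admissible with $T=2R$, and its end point is $e^{RA}S(\tilde Q)e^{RA}$. The claim follows because $e^{-RA}\in K_0$.

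\emph{Step 2: inverting the filters on a band.} The function $\hat\kappa_k$ is continuous and not identically zero, and $|\hat\kappa_k|$ is even. Choose a bounded band $\Omega_k$ on whose closure it does not vanish.

Wiener's lemma~\cite{RS} states that if $f\in L^1$ and $\hat f$ has no zero on a compact set, then $1/\hat f$ agrees on that set with the Fourier transform of an $L^1$ function. Applying it to the convolution of $\kappa_k$ with a Gaussian, and convolving the result with the same Gaussian, we obtain $\lambda_k\in L^1$ with $\hat\lambda_k\hat\kappa_k=1$ on $\Omega_k$. By symmetry we may replace $\lambda_k$ by its real part. For $h\in\BB$, with $m=L$, put $h^\sharp_k=\lambda_k*h_k$. Then
\[
\kappa_k*h_k^\sharp=h_k,\qquad h^\sharp\in L^1,\qquad \|h^\sharp\|_\infty\le C\|h\|_\infty .
\]

\emph{Step 3: the background.} Fix $\bar u$ in the interior of $\Pi$. Take $c_0$ so small that $\bar u+h^\sharp$ has values in $\Pi$ for all $h\in\BB$. Set
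\[
P_R=Q[1_{[-R,R]}\bar u],\qquad Q_{R,h}=Q[1_{[-R,R]}h^\sharp].
\]
By Step 1, $S(P_R)\in K_0$, and $h\mapsto S(P_R+Q_{R,h})$ is in $\CL$ on compact segments. As $R\to\infty$, $A+P_R$ converges locally uniformly to $\bar A=A+\sum_km_k\bar u_kB_k$. Also $Q_{R,h}\to\sum_kh_kB_k$ in $L^1$, uniformly on compact segments. By Lemma~\ref{lem:back}, $h\mapsto g^{-1}\Sigma(h)g$ is in $\CL$ on compact segments, for the local perturbation
\[
N[h]=\sum_{k=1}^Lh_k(t)\Ad(e^{-t\bar A})B_k .
\]
The vectors $\int N_1[h]\,dt$ span the same space as the $\Ad(e^{-t\bar A})B_k$. The Lie algebra $\mathfrak l$ that they generate contains $B_1,\dots,B_L$ and is normalized by $\bar A$. By~\eqref{eq:larc}, $\g=\mathfrak l+\RR\bar A$, whence $\g'\subset\mathfrak l$. So $N$ is generating, and Proposition~\ref{prop:exact} gives controllability from rest to rest.

\emph{Step 4: finite time.} Delay a family by $\ell$ and use the final time $T_z+2\ell$. The propagator over $[0,T_z+2\ell]$ is continuous in $z$ and equals $e^{\ell A}E(\e_z,T_z)e^{\ell A}+o(1)$ uniformly, since the omitted tails of the perturbation tend to zero in $L^1$. Thus every map in $\CL$ is also a uniform limit of finite time propagators. The fixed point argument of Lemma~\ref{lem:class}(b) applies to them without change.
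\end{proof}

\subsection{Band-limited controls}

For a band $\Omega$, let $n_\Omega$ be the least odd positive integer $n$ such that $0$ is a sum of $n$ elements of $\Omega$. It is finite, because $\Omega+\Omega$ is a neighbourhood of $0$. It equals $1$ exactly when $0\in\Omega$. We assume that
\begin{equation}\label{eq:reg}
\begin{gathered}
\text{either the $F_k$ are $C^\infty$,}\\
\text{or the $F_k$ are locally H\"older and $0\in\Omega$.}
\end{gathered}
\end{equation}
Fix $\chi$ with $\hat\chi\in C_c^\infty(\RR)$ and $0\le\chi\le\chi(0)=1$. For $\nu\in\Omega$, $0\le r<a$ and large $R$, the control
\[
\e_R(t)=r\chi(t/R)\cos\nu t
\]
is admissible. It converges locally uniformly to $r\cos\nu t$.

We first compute $\ab_0$. The zero function counts as an odd polynomial of degree less than $n_\Omega$.

\begin{lem}\label{lem:abel}
Assume~\eqref{eq:reg}. A linear form $\lambda$ on $\ab$ vanishes on $\ab_0$ if and only if $v\mapsto\lambda(\pi M(v))$ is an odd polynomial of degree less than $n_\Omega$.
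\end{lem}

\begin{proof}
Put $f=\lambda\circ\pi\circ M$. The form vanishes on $\ab_0$ if and only if $f(0)=0$ and $\int f(\e(t))\,dt=0$ for all admissible $\e$. For odd $j<n_\Omega$ the spectrum of $\e^j$ avoids $0$, so $\int\e^j\,dt=0$. This proves one implication. Suppose conversely that $\lambda$ vanishes on $\ab_0$.

If $0\in\Omega$, dilation extends the identity $\int f(\e)\,dt=0$ to all real $\e$ with $\hat\e\in C_c^\infty(\RR)$ and $\sup|\e|<a$. By density and~\eqref{eq:holder}, it extends to all real $\e\in\SW$ with $\sup|\e|<a$. Take $\e$ with a plateau at height $v$ and vary the length of the plateau. This gives $f(v)=0$.

If $f$ is smooth, let $n$ be $2$ or $n_\Omega$, and choose $\xi_1,\dots,\xi_n\in\Omega$ with sum zero. Differentiating the identity gives
\[
\int f^{(n)}(\e_R)\,h_1\cdots h_n\,dt=0
\]
for all real, and hence all complex, $h_j$ with $\hat h_j\in C_c^\infty(\Omega)$. Fix $\nu\ne0$ in $\Omega$ and let $R\to\infty$. Then take $h_j=e^{i\xi_jt}\chi(t/\ell)$, divide by $\ell$ and let $\ell\to\infty$. We obtain
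\[
\int_0^{2\pi}f^{(n)}(r\cos\theta)\,d\theta=0\qquad(0\le r<a).
\]
Integrate $f^{(n)}(x_1)$ over the sphere of radius $r$ in $\RR^3$. Slicing at constant $x_3$ gives $0$, and slicing at constant $x_1$ gives $2\pi r\int_{-r}^rf^{(n)}$. Hence $f^{(n)}$ is odd. For $n=2$, together with $f(0)=0$, this shows that $f$ is odd. Then $f^{(n_\Omega)}$ is both even and odd, so it vanishes.
\end{proof}

We next choose the frequency of the background.

\begin{lem}\label{lem:generic}
Suppose that $M$ is continuous and that $M([-r,r])$ generates $\g$. For $\nu>0$ define
\[
\dot U=M(r\cos\nu t)U,\quad U(0)=\Id,\qquad \widetilde M(t)=\Ad(U(t)^{-1})M(r\cos\nu t).
\]
For all $\nu$ outside a countable set, the differences $\widetilde M(t)-\widetilde M(t')$ generate a Lie algebra containing $\g'$.
\end{lem}

\begin{proof}
Put $z=1/\nu$ and $\theta=\nu t$, so that $\partial_\theta U_z=zM(r\cos\theta)U_z$. Both $U_z(\theta)$ and $\widetilde M_z(\theta)$ are analytic in $z\in\RR$, including at $z=0$. We have
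\begin{equation}\label{eq:floq}
\widetilde M_z(\theta+2\pi)=\Ad(U_z(2\pi)^{-1})\widetilde M_z(\theta).
\end{equation}
So for $z\ne0$ the span of the differences is invariant under
\[
C_z=\frac{1-\Ad(U_z(2\pi)^{-1})}{2\pi z}.
\]
This operator extends analytically to $z=0$, with $C_0=\ad\bar M$, where $\bar M$ is the mean of $M(r\cos\theta)$.

At $z=0$, the vectors $C_z^j(\widetilde M_z(\theta)-\widetilde M_z(\theta'))$, $j\ge0$, become $(\ad\bar M)^j(M(v)-M(v'))$ with $v,v'\in[-r,r]$. The Lie algebra $\mathfrak l$ that these generate is normalized by $\bar M$ and contains every $M(v)-\bar M$. Hence $\g=\mathfrak l+\RR\bar M$, so $\mathfrak l\supset\g'$ and $[\mathfrak l,\mathfrak l]=\g'$. Thus finitely many brackets of our vectors, of length at least two, form a basis of $\g'$ at $z=0$. They are analytic functions of $z$ with values in $\g'$, and their determinant has only isolated zeros.
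\end{proof}

\begin{thm}\label{thm:band}
Let $G$ be a compact connected Lie group, let $V=(-a,a)$, and let $\Omega$ be any band. Assume~\eqref{eq:indep} and~\eqref{eq:reg}. Then~\eqref{eq:inst} is controllable from rest to rest by controls with $\hat\e\in C_c^\infty(\Omega)$ and $\sup|\e|<a$ if and only if~\eqref{eq:larc} holds and
\begin{equation}\label{eq:odd}
\begin{gathered}
\text{there is no nonzero linear form $\lambda$ on $\ab$ for which}\\
\text{$\lambda\circ\pi\circ M$ is an odd polynomial of degree less than $n_\Omega$.}
\end{gathered}
\end{equation}
If $G$ is semisimple, or if $0\in\Omega$, then~\eqref{eq:larc} alone is necessary and sufficient.
\end{thm}

\begin{proof}
By Lemma~\ref{lem:abel}, condition~\eqref{eq:odd} means that $\ab_0=\ab$. This gives necessity. The condition is void when $\ab=0$. When $n_\Omega=1$ it says that $\pi M(V)$ spans $\ab$, which follows from~\eqref{eq:indep} and~\eqref{eq:larc}.

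Assume~\eqref{eq:larc} and~\eqref{eq:odd}. By~\eqref{eq:indep}, $M([-r,r])$ generates $\g$ for some $0<r<a$. We choose $\nu>0$ outside the exceptional set of Lemma~\ref{lem:generic}, and define $\BB$, with $m=1$, and a variation $\beta_h$ of the control as follows.
\begin{itemize}
\item In the smooth case: $\nu\in\Omega$, $\Omega_1=\Omega$ and $\beta_h=h$.
\item In the H\"older case: $[-3\nu,3\nu]\subset\Omega$, $\Omega_1=(-\nu,\nu)$ and $\beta_h=rh\sin^2\nu t$.
\end{itemize}
For small $c_0$ and large $R$, all pairs $(\e_R+\beta_h,0)$ with $h\in\BB$ are admissible. Write $\bar\e=r\cos\nu t$, and set
\[
P_R=M(\e_R)-A,\qquad Q_{R,h}=M(\e_R+\beta_h)-M(\e_R),\qquad Q_h=M(\bar\e+\beta_h)-M(\bar\e).
\]
Both $Q_{R,h}$ and $Q_h$ are bounded by $C|\beta_h|^\gamma$. Together with local uniform convergence, this gives $Q_{R,h}\to Q_h$ in $L^1$, uniformly on compact segments of $\BB$. Lemma~\ref{lem:back} applies, with $U$ as in Lemma~\ref{lem:generic}. By Proposition~\ref{prop:exact}, it remains to find a generating local perturbation such that
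\begin{equation}\label{eq:goal}
\Sigma(h)=\Exp\big(\Ad(U^{-1})Q_h\big).
\end{equation}
We take $\tau=2\pi/\nu$. For every continuous $\tau$-periodic $p:\RR\to\g$, the function $\Ad(U^{-1})p$ is a Floquet function. Indeed, it satisfies a relation like~\eqref{eq:floq}, and $\Ad(U(\tau)^{-1})$ is diagonalizable with eigenvalues of modulus one.

\emph{The smooth case.} Take $N[h]=\Ad(U^{-1})Q_h$. This is a local perturbation, with
\[
N_n[h_1,\dots,h_n]=h_1\cdots h_n\,\Ad(U^{-1})M^{(n)}(\bar\e).
\]
The span of the vectors $\int N_1[h]\,dt$ contains all values of $\Ad(U^{-1})M'(\bar\e)$. Since $\widetilde M'=\bar\e\,'\Ad(U^{-1})M'(\bar\e)$, it contains all differences $\widetilde M(t)-\widetilde M(t')$. So $N$ is generating.

\emph{The H\"older case.} We turn the variation into a change of time, so that $M$ need not be differentiated. For $|y|\le1/4$, the point
\[
\Big(\cos\theta+y\sin^2\theta,\ \ \sin\theta\,\sqrt{1-2y\cos\theta-y^2\sin^2\theta}\Big)
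\]
lies on the unit circle and depends smoothly on $(\theta,y)$. Taking its argument, we obtain a smooth function $\psi(t,y)$, $\tau$-periodic in $t$, such that
\[
\cos\nu\big(t+\psi(t,y)\big)=\cos\nu t+y\sin^2\nu t,\qquad \psi(t,0)=0,\qquad
\partial_y\psi(t,0)=-\frac{\sin\nu t}{\nu}.
\]
If $\|h\|_{C^1}$ is small, the map $t\mapsto t+\psi(t,h(t))$ has derivative at least $1/2$. Its inverse $\vartheta_h$ satisfies
\begin{equation}\label{eq:implicit}
\vartheta_h(s)=s-\psi\big(\vartheta_h(s),h(\vartheta_h(s))\big),\qquad (\bar\e+\beta_h)\circ\vartheta_h=\bar\e .
\end{equation}
Let $\dot x=M(\bar\e+\beta_h)x$. Then $y(s)=U(s)^{-1}x(\vartheta_h(s))$ solves $y'=N[h]y$, where
\[
N[h]=(\vartheta_h'-1)\,\widetilde M .
\]
The curve $x$ is Lipschitz and $\vartheta_h(s)-s\to0$ at $\pm\infty$. So $y$ and $U^{-1}x$ have the same limits at $\pm\infty$, which proves~\eqref{eq:goal}.

Take $h=\sum z_jh_j$ and differentiate the first identity in~\eqref{eq:implicit} repeatedly. By induction, $\vartheta_h(s)-s$ and all its derivatives in $(s,z)$ decrease rapidly in $s$, locally uniformly in $z$. Moreover, its $z$-derivatives at $0$ are polynomials in the derivatives of the $h_j$ at $s$ and of $\psi$ at $(s,0)$. Hence $N$ is a local perturbation, and
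\[
N_1[h]=\nu^{-1}(h\sin\nu s)'\,\widetilde M .
\]
Suppose that a linear form $\lambda$ on $\g$ vanishes on all $\int N_1[h]\,ds$. Then the distribution $(\lambda\circ\widetilde M)'$ vanishes away from the zeros of $\sin\nu s$. Being continuous, $\lambda\circ\widetilde M$ is constant. So these integrals span a space containing all differences $\widetilde M(t)-\widetilde M(t')$, and $N$ is generating.
\end{proof}

\begin{rem}\label{rem:zero}
When $G$ is semisimple one can take $T=0$ in Theorem~\ref{thm:band}, so that $\e\mapsto S(Q_\e)$ is itself onto. To see this, define $\CL$ using only pairs with $T=0$. The concatenation in Lemma~\ref{lem:class} then gives $e^{-\ell A}S(Q_{\e'})e^{\ell A}S(Q_\e)+o(1)$, which has the same limit as before. In the semisimple case the rest of the proof uses no pair with $T>0$.
\end{rem}

\begin{rem}
Condition~\eqref{eq:odd} does not follow from~\eqref{eq:larc}. For $G=U(1)$ and $\Omega=\{1<|\xi|<2\}$ we have $n_\Omega=5$. The systems $M(v)=iv^2$ and $M(v)=iv^5$ are controllable from rest to rest, while $M(v)=iv^3$ is not.
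\end{rem}

\section{Applications to finite level quantum systems}

Let $H_0,\mu_1,\dots,\mu_L$ be Hermitian matrices of size $N\ge2$, and assume~\eqref{eq:indep}. We consider the Hamiltonians
\begin{align}
H(t)&=H_0+\sum_{k=1}^L\big(\kappa_k*F_k(\e)\big)(t)\,\mu_k ,\label{eq:HF}\\
H(t)&=H_0+\sum_{k=1}^LF_k(\e(t))\,\mu_k .\label{eq:HB}
\end{align}
The first is taken in the setting of Problem (F). The second is taken in the setting of Problem (B), under~\eqref{eq:reg}. Let $\hh\subset su(N)$ be the Lie algebra generated by the traceless parts of $iH_0,i\mu_1,\dots,i\mu_L$.

We use two facts from~\cite{AD} about the connected Lie subgroup with algebra $\hh$. It is transitive on every class of unitarily equivalent density matrices if and only if $\hh=su(N)$. It is transitive on unit vectors up to phase if and only if $\hh=su(N)$, or $N$ is even and $\hh$ is isomorphic to $sp(N/2)$.

\subsection{Density matrices}

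Here controllability from rest to rest means that, for any unitarily equivalent density matrices $\rho_0$ and $\rho_1$, some admissible pair satisfies $E(\e,T)\rho_0E(\e,T)^\dag=\rho_1$.

\begin{thm}\label{thm:density}
Under the assumptions above, each of~\eqref{eq:HF} and~\eqref{eq:HB} is density matrix controllable from rest to rest if and only if $\hh=su(N)$.
\end{thm}

\begin{proof}
Removing the traces changes $E$ only by a phase. After that, $E$ lies in the connected group with algebra $\hh$, which gives necessity. For sufficiency, apply Theorem~\ref{thm:filter} or Theorem~\ref{thm:band} to the semisimple group $SU(N)$.
\end{proof}

In practice the test is the one of~\cite{Turinici}, preceded by a check of the hypotheses:
\begin{enumerate}
\item Verify~\eqref{eq:indep}, and either that no filter is zero or that~\eqref{eq:reg} holds.
\item Form the real span of the traceless parts of $iH_0,i\mu_1,\dots,i\mu_L$.
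\item Add commutators until the dimension stops increasing.
\item Compare the final dimension with $N^2-1$.
\end{enumerate}
For the polynomial model that motivated~\cite{Turinici}, the first step is automatic.

\begin{thm}
Let $H(t)=H_0+\e(t)\mu_1+\dots+\e(t)^L\mu_L$, and suppose that $\hh=su(N)$. Let $\Omega$ be any band and let $a>0$. Every $N\times N$ unitary matrix is, up to a phase, the scattering matrix of a real field with $\hat\e\in C_c^\infty(\Omega)$ and $\sup|\e|<a$.
\end{thm}

\begin{proof}
The monomials are smooth and linearly independent on $(-a,a)$. Apply Theorem~\ref{thm:band} and Remark~\ref{rem:zero} to the traceless parts.
\end{proof}

\subsection{Wave functions}

Here we ask that, for any unit vectors $\Psi_0$ and $\Psi_1$, some admissible pair makes $E(\e,T)\Psi_0$ equal to $\Psi_1$ up to a phase.

\begin{thm}
Under the assumptions of Theorem~\ref{thm:density}, each of~\eqref{eq:HF} and~\eqref{eq:HB} is wave function controllable from rest to rest, up to a phase, if and only if $\hh=su(N)$, or $N$ is even and $\hh$ is isomorphic to $sp(N/2)$.
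\end{thm}

\begin{proof}
Necessity follows as before. In both listed cases, the connected group with algebra $\hh$ is compact and semisimple, and it is transitive on unit vectors up to phase. Apply Theorem~\ref{thm:filter} or Theorem~\ref{thm:band} to this group.
\end{proof}

\begin{rem}
These results are qualitative: they give no bound on the duration or on the energy of the pulse. We also leave open whether, for a band that does not contain $0$, smoothness in Theorem~\ref{thm:band} can be weakened to H\"older continuity.
\end{rem}

\end{document}
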